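# On Regulating One Price of Congested Two-Sided Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopoly Internet Access Provider (AP) can charge both end-users and content providers. A regulator usually controls only one of these prices, and the AP then resets the other. We ask how much welfare one regulated price can secure in the congested network model of Wang, Ma and Xu. The regulator knows the demands, which may come from any value densities with finite means, and the benchmark is any pair of prices that covers the AP's cost. We show that 1) if the elasticity of throughput does not increase with the load, fixing one side's price secures social welfare of at least half the benchmark sum of profit and that side's welfare; the factor one half is sharp, and the better side secures a quarter of the whole benchmark welfare, 2) under every congestion technology, a cap or a floor on one price secures no constant fraction, 3) for an arbitrary technology, the worst-case loss from fixing only one price is, up to absolute constants, the logarithm of an explicit index, which is unbounded over mixtures of two traffic types, and 4) if the AP chooses a shared capacity at a linear cost, the guarantee of one half holds for every traffic type.

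## 1 Introduction

An Access Provider (AP) connects end-users with Content Providers (CPs) and may charge both for traffic. Wang, Ma and Xu [1] modeled this market with endogenous congestion. They derived conditions for the profit-optimal and welfare-optimal prices, and used the gap between them to advise on which side regulation should be tightened.

Welfare-optimal pricing presumes that the regulator sets both prices. Actual rules tend to reach only one, as the zero-pricing rule of net neutrality [7] and the regulation of mobile termination fees do. The AP then adjusts its other price, a response known as the waterbed effect [5]. Since traffic needs both a user and a CP, a high price on the free side can destroy the surplus of the protected side too. Congestion adds to this danger: an AP that excludes CPs from a saturated network loses little throughput.

In this paper, we ask whether one regulated price is enough to secure a constant share of the welfare that two can achieve. We impose no hazard rate or concavity condition on the demands. The regulator knows the demands and pays no subsidy. Our results are as follows.

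- Suppose that the elasticity of throughput does not increase with the load. Then fixing one side's price secures welfare of at least half the sum of profit and that side's welfare at any cost-covering prices, and one half is the best constant (Theorem 4.1). If the regulator chooses the side, the worst-case ratio of optimal to regulated welfare is between $2+2\ln 2\approx 3.39$ and $4$ (Corollary 4.2).

- Under every congestion technology, there are demands for which every cap or floor on one price loses almost all welfare. So does every fixed CP-side price (Theorem 4.3).

- For every technology, we determine the worst-case ratio up to absolute constants (Theorem 5.2). Mixing two traffic types can make it arbitrarily large, although each type alone has ratio at most $4$ (Corollary 5.3). If congestion never reduces throughput by more than a factor $D$, the worst-case ratio is $2\ln D+O(1)$ (Theorem 5.4).

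- If the AP also chooses a shared capacity at a linear cost, the guarantee of one half holds for every traffic type, with no regulation of capacity (Theorem 5.5).

## 2 Related Work

Our model is that of Wang et al. [1], who added congestion to the platform model of Rochet and Tirole [2]. Bolt and Tieman [6] showed that an uncongested platform runs a deficit at the unconstrained welfare optimum, which motivates a cost-covering benchmark. The interdependence of the two prices is the seesaw principle of Rochet and Tirole [3]. Weyl [4] developed a general theory of platform pricing and applied it to price regulation, and Nishimura [10] studied price ceilings for app stores. Musacchio et al. [8] and Economides and Tåg [9] compared zero-pricing with unregulated two-sided pricing. These works find the direction of welfare effects or solve particular models. We seek guarantees that hold for all demands. To our knowledge, such a guarantee for one regulated price is new even without congestion.

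Worst-case analysis has been applied to other regulatory problems. Guo and Shmaya [11] studied minimax-regret regulation of a one-sided monopolist. Eden et al. [12] bounded the price of anarchy of a platform market in terms of its transaction fee. In these models, the firm has no second price with which to offset the rule.

The closest results in method concern bilateral trade. Deng et al. [13] proved that the better of seller pricing and buyer pricing obtains a constant share of the first-best gains from trade. Fei [14] improved the constant, and Liu et al. [15] showed that the optimal budget-balanced mechanism guarantees exactly one half. From [13, 14] we borrow the ideas of taking the better of two one-sided schemes and of accounting separately for high and low values. Our setting differs in that prices are uniform across agents, a profit-maximizing intermediary sets one of them, and trades interact through congestion. Our benchmark also uses uniform prices, so the constants are not comparable. Our lower bounds use the standard equal-revenue distribution (see, e.g., [16]).

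## 3 Network and Regulation Model

### 3.1 Congestion and Throughput

Following [1], let $m$ be the user population and $n$ the desirable throughput per user. We call $x=mn$ the *load*. At congestion level $\phi$, a fraction $\rho(\phi)$ of the load is carried. The *gain function* $\rho$ is positive, continuously differentiable and decreasing, with $\rho(0)=1$ and $\rho(\infty)=0$. A throughput $\lambda$ on a capacity $\mu$ causes congestion $\Phi(\lambda,\mu)$, which is continuously differentiable and increasing in $\lambda$. The main examples are capacity sharing, $\Phi=\lambda/\mu$, and the M/M/1 queue, $\Phi=1/(\mu-\lambda)$.

For a fixed capacity, the equilibrium throughput $T(x)$ is the unique solution $\lambda$ of
$$\lambda=x\,\rho\big(\Phi(\lambda,\mu)\big).\tag{1}$$
We call $T$ the *technology*, and we also admit the uncongested technology $T(x)=x$ of [2].

Since $T$ is the inverse of $\lambda\mapsto\lambda/\rho(\Phi(\lambda,\mu))$, it is continuously differentiable and strictly increasing, with $T(0)=0$. The equilibrium *gain* $T(x)/x$ is nonincreasing and at most $1$. The elasticity of throughput of [1] is
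$$\epsilon(x)=\frac{xT'(x)}{T(x)}\in(0,1].$$

**Definition 3.1.** A technology is *monotone* if $\epsilon(x)$ is nonincreasing in the load $x$.

**Proposition 3.2.** *If the congestion elasticity of gain $\epsilon^\rho_\phi=-\phi\rho'(\phi)/\rho(\phi)$ is nondecreasing in $\phi$, then capacity sharing and the M/M/1 queue are monotone at every capacity.*

The hypothesis of Proposition 3.2 is the one that [1] associates with text traffic. It holds for both gain functions in the simulations of [1], namely $1/(1+s\phi)$ and $(1+s)^{-\phi}$. The uncongested technology is monotone as well.

### 3.2 Prices and Welfare

The AP charges users $p$ and CPs $q$ per unit of traffic and has a unit cost $c\ge0$. Prices may be any real numbers. The demands $m(p)$ and $n(q)$ are the upper tail integrals of densities on $[0,\infty)$ with finite mass and finite mean. We assume nothing else about them. The per-unit surpluses of the two sides are
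$$s_m(p)=\frac{1}{m(p)}\int_p^\infty m(v)\,dv,\qquad s_n(q)=\frac{1}{n(q)}\int_q^\infty n(v)\,dv.$$
With $\lambda=T(m(p)n(q))$, the profit, user welfare, CP welfare and social welfare are
$$U=(p+q-c)\lambda,\qquad W_m=s_m\lambda,\qquad W_n=s_n\lambda,\qquad W=U+W_m+W_n.$$
All four are zero when $\lambda=0$. Our benchmark is
$$W^\circ=\sup\{W(p,q):p+q\ge c\}.$$
It is at least the optimal welfare of [1], where $p+q=c$ is imposed.

### 3.3 One-Price Regulation

The regulator fixes one price, and the AP chooses the other to maximize its profit. A best response exists because the values have finite means.

**Definition 3.3.** The welfare secured by regulating the user side is
$$R_m=\sup_p\ \inf\big\{W(p,q):q\text{ maximizes }U(p,\cdot)\big\}.$$
We define $R_n$ symmetrically and put $R=\max(R_m,R_n)$. The *worst-case ratio* $L(T)$ is the supremum of $W^\circ/R$ over all demands and costs with $W^\circ>0$.

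Under Definition 3.3 the AP breaks ties against the regulator. All our negative results also hold if it breaks them in the regulator's favor.

## 4 Guarantees of One-Price Regulation

In this section, we first determine what a fixed price secures under a monotone technology. We then show that weaker rules secure no constant share.

### 4.1 Guarantee of a Fixed Price

**Theorem 4.1.** *Let the technology be monotone. For all demands and all prices with $p_0+q_0\ge c$,*
$$R_m\ge\tfrac12\,(U+W_m)(p_0,q_0)\qquad\text{and}\qquad R_n\ge\tfrac12\,(U+W_n)(p_0,q_0).\tag{2}$$
*For no technology can $1/2$ be replaced by a larger constant, even with $R$ on the left-hand sides.*

Theorem 4.1 limits the harm of the waterbed effect for every shape of demand. Its proof uses only regulated prices $p\ge p_0$. A higher user price excludes some users, but it also raises what the AP forgoes on each unit of traffic that it drives away on the CP side. We show that some such price leaves either a large profit or a large throughput for the remaining users.

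**Corollary 4.2.** *Every monotone technology satisfies*
$$2+2\ln2\le L(T)\le4.$$
*For any prices with $p_0+q_0\ge c$, regulating the side with the larger welfare at those prices secures at least $W(p_0,q_0)/4$.*

Corollary 4.2 selects the side by its welfare, which we can relate to market power. Let $\tilde m=-m'/m$ and $\tilde n=-n'/n$ be the demand hazard rates, whose inverses measure the AP's market power. The first-order condition for welfare-optimal prices in [1, Theorem 4.4] can be rearranged as
$$(\tilde m-\tilde n)(2\epsilon-1)=(\tilde m+\tilde n)\,\frac{s_m-s_n}{s_m+s_n}.$$
Suppose that it holds with positive hazard rates. If $\epsilon>1/2$, Corollary 4.2 selects the side where the AP has *less* market power. If $\epsilon<1/2$, it selects the side where the AP has more.

### 4.2 Failure of Caps and Floors

Under a cap or a floor on one price, the AP maximizes its profit over both prices subject to that single inequality.

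**Theorem 4.3.** *For every technology and every $N>0$, there are demands with $c=0$ for which each of the following rules yields welfare below $W^\circ/N$: any cap on one price, any floor on one price, and any fixed value of the CP-side price.*

Theorem 4.3 shows that the regulator needs both to fix a price and to choose the side. In the markets that we construct, users hold nearly all the surplus. If their price is capped, the AP serves users for free and sells to a few high-value CPs. Under the other rules, it either excludes almost all CPs or excludes almost all users.

**Summary of Implications:** Under a monotone technology, one fixed price on the side with the larger welfare secures a quarter of optimal welfare. The rule must stop the AP from lowering this price as well as from raising it. A rule tied to one side in advance, such as zero-pricing, has no guarantee that is uniform over demands.

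## 5 Sensitivity of the Guarantee

We now drop monotonicity and study how the guarantee depends on the type of traffic, the level of congestion and the AP's choice of capacity.

### 5.1 Impact of Traffic Type

**Definition 5.1.** The *rebound index* $B(T)$ is the supremum of all $r\ge1$ for which there are loads $0<x_1\le x_2$ with
$$T(x_1/r)\ge\tfrac12\,T(x_1)\qquad\text{and}\qquad T(x_2/r)\le\tfrac2r\,T(x_2).\tag{3}$$

The first inequality says that throughput is saturated, up to a factor of two, while the load grows $r$-fold. The second says that at a higher load, throughput is again nearly proportional to the load over an equally wide range. The value $r=2$ always qualifies, so $B(T)\in[2,\infty]$.

**Theorem 5.2.** *Every technology satisfies*
$$\tfrac1{25}\ln B(T)\le L(T)\le4+16\ln B(T).$$

Theorem 5.2 shows that saturation followed by recovery is the only obstacle to a constant guarantee. When the two occur in this order, the AP can use its free price to push the load down into the saturated range. There, raising the regulated price barely reduces the AP's revenue from the free side, so the AP has little reason to restore traffic. This pattern arises when traffic types are mixed.

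**Corollary 5.3.** *Under capacity sharing, let*
$$\rho(\phi)=(1-\delta)e^{-\phi}+\delta e^{-\delta\phi}.$$
*Then $L(T)\ge\frac1{50}\ln(1/\delta)$ for all sufficiently small $\delta>0$. Either of the gain functions $e^{-\phi}$ and $e^{-\delta\phi}$ alone has $L(T)\le4$.*

The gain function in Corollary 5.3 describes mostly congestion-sensitive traffic, such as video, with a small share of tolerant traffic, such as file transfer. Throughput saturates while the sensitive traffic is being displaced. It grows again once the tolerant traffic dominates.

### 5.2 Impact of Congestion Level

**Theorem 5.4.** *Under any technology, if $p_0+q_0\ge c$ and the gain at these prices is at least $1/D$, then*
$$R_m\ge\frac{(U+W_m)(p_0,q_0)}{e+\ln D},$$
*and symmetrically for $R_n$. For each $D>1$, over all systems whose gain is at least $1/D$ at all prices,*
$$2\ln(1+D)+2\ \le\ \sup\frac{W^\circ}{R}\ \le\ 2\ln D+2e.$$

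Theorem 5.4 requires no knowledge of the traffic type, and its two bounds on the ratio differ by less than $3.5$. In particular, a large loss requires that only a small part of the desired throughput is delivered at the benchmark prices.

### 5.3 Impact of the AP's Capacity Choice

In the long run, the AP responds to regulation through its capacity too. Let capacity cost $\kappa\mu$ with $\kappa>0$, and subtract this cost from $U$ and $W$. We define $R_m$ and $R_n$ as before, except that the AP chooses $\mu\ge0$ together with its free price. The choice $\mu=0$ means no service.

**Theorem 5.5.** *Under capacity sharing with a linear capacity cost, the inequalities (2) hold for every gain function, all demands, and every benchmark $(p_0,q_0,\mu_0)$ with nonnegative profit. Hence $R\ge W(p_0,q_0,\mu_0)/4$.*

Theorem 5.5 compares a regulator who controls one variable with a planner who controls three. The AP can scale its capacity with the load, so its best congestion level and free price do not depend on the population of the regulated side. This removes the obstacle of Theorem 5.2.

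**Summary of Implications:** With a fixed capacity, one fixed price can fail badly only when congestion is heavy and throughput recovers after saturating. Mixed traffic can produce these conditions. If the AP adjusts a shared capacity at a linear cost, a quarter of optimal welfare can be secured for any traffic mix.

## 6 Conclusions

We studied how much welfare a regulator can secure by controlling one of a monopoly AP's two prices. Under monotone technologies, a fixed price gives a sharp guarantee of one half for profit plus the regulated side's welfare. Caps and floors give no constant guarantee. For general technologies, the rebound index determines the worst-case ratio up to absolute constants. We have not found the exact ratio for monotone technologies within $[2+2\ln2,\,4]$. It also remains open what a regulator can secure without knowing the demands.

## Appendix A: Auxiliary Lemmas

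### A.1 Normalization at a Benchmark

Fix prices $(p_0,q_0)$ with load $x_0$, throughput $\lambda_0$ and margin $t_0=p_0+q_0-c$. Our guarantees are trivial if $\lambda_0=0$, so let $\lambda_0>0$. We may also assume $t_0>0$. The case $t_0=0$ follows by continuity after slightly raising $p_0$, which does not lower the gain.

For $z\in[0,1]$, $t\ge t_0$ and $y\ge0$, put
$$\tau(z)=\frac{T(zx_0)}{\lambda_0},\qquad u(t)=\frac{m(p_0+t-t_0)}{m(p_0)},\qquad w(y)=\frac{n(q_0+y)}{n(q_0)},$$
$$S(t)=\int_t^\infty u(v)\,dv,\qquad K=\frac{R_m}{\lambda_0}.$$
Then $\tau(z)/z$ is nonincreasing, $z\le\tau(z)\le zx_0/\lambda_0$, and
$$(U+W_m)(p_0,q_0)=\lambda_0\big(t_0+S(t_0)\big).\tag{4}$$
Let $I=[t_0,\bar t)$ be the interval on which $u>0$, where $\bar t\le\infty$. Both $S(t)$ and $tu(t)$ tend to $0$ as $t\to\bar t$. For $t\in I$, define
$$V(t)=\max_{y\ge0}\ (t+y)\,\tau\big(u(t)w(y)\big).\tag{5}$$
The objective is continuous, is positive at $y=0$, and tends to $0$ as $y\to\infty$. So it has a largest maximizer $y(t)$. Put $\ell(t)=\tau\big(u(t)w(y(t))\big)>0$.

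**Lemma A.1.** *On $I$, we have $V\ge t\,\tau(u)$ and $V+\ell S/u\le K$.*

**Proof.** Taking $y=0$ in (5) gives the first claim. For the second, fix the user price $p=p_0+t-t_0$ and let $q$ be any best response. The profit is at least $\lambda_0V(t)$. Either $q<q_0$, or $q-q_0$ is a maximizer in (5). In both cases $q\le q_0+y(t)$, so the throughput is at least $\lambda_0\ell(t)$. Since $s_m(p)=S(t)/u(t)$ and $W_n\ge0$, the welfare is at least $\lambda_0(V+\ell S/u)$. ∎

**Lemma A.2.** *Let $\pi$ be nondecreasing and locally absolutely continuous on $I$, with $\pi(t)\ge t$. If a constant $K$ satisfies $u\pi+S\pi'\le K$ almost everywhere, then $t_0+S(t_0)\le2K$.*

**Proof.** Let $\pi_0=\pi(t_0)$. Since $u(t_0)=1$, continuity gives $t_0\le\pi_0\le K$. Almost everywhere,
$$-\Big(\frac S\pi\Big)'=\frac{u\pi+S\pi'}{\pi^2}\le\frac{K}{\max(\pi_0,t)^2}.$$
Integrating over $I$ gives
$$\frac{S(t_0)}{\pi_0}\le K\Big(\frac{\pi_0-t_0}{\pi_0^2}+\frac1{\pi_0}\Big).$$
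Hence $S(t_0)\le2K-Kt_0/\pi_0\le2K-t_0$. ∎

### A.2 Limit Markets

Our examples are easiest to describe with atoms. The following construction turns them into markets with densities.

Take technologies $T_k$ and loads $\hat x_k$ such that $\tau_k(z)=T_k(z\hat x_k)/T_k(\hat x_k)$ converges uniformly on $[0,1]$ to a function $\tau$. For any fixed technology, letting $\hat x_k\to0$ gives $\tau(z)=z$, because $T(x)/x$ has a positive limit at $0$.

Let $X,Y\ge0$ be bounded random variables, and let $\xi$ be uniform on $[0,1]$ and independent of them. The $k$-th market has technology $T_k$, cost $c=0$, and demands
$$m_k(p)=\hat x_k\Pr(X+\xi/k\ge p),\qquad n_k(q)=\Pr(Y+\xi/k\ge q).$$
We measure its profit and welfare in units of $T_k(\hat x_k)$. At the prices $(0,0)$, we have $W_m\ge\mathbb EX$ and $W_n\ge\mathbb EY$. Thus $W^\circ\ge\mathbb EX+\mathbb EY$.

Let $\bar X(u)$ be the mean of the top fraction $u$ of the distribution of $X$, and define $\bar Y(w)$ likewise.

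**Lemma A.3.** *Suppose that $(p_k,q_k)$ earns a nonnegative profit in the $k$-th market and that the welfare has a positive upper limit $W_\infty$. Put $u_k=m_k(p_k)/\hat x_k$ and $w_k=n_k(q_k)$. Then a subsequence of $(p_k,q_k,u_k,w_k)$ converges to a point $(p,q,u,w)$ with*
$$p+q\ge0,\qquad0<u\le\Pr(X\ge p),\qquad0<w\le\Pr(Y\ge q).$$
*Along it, the profit tends to $(p+q)\tau(uw)$, and*
$$W_\infty=\big(\bar X(u)+\bar Y(w)\big)\tau(uw).$$
*If each $q_k$ is a best response to $p_k$, then*
$$(p+q)\,\tau(uw)\ge(p+q')\,\tau\big(u\Pr(Y\ge q')\big)\quad\text{for all }q'>-p.\tag{6}$$
*The symmetric inequality holds if each $p_k$ is a best response to $q_k$.*

**Proof.** The sum $p_k+s_m(p_k)$ is the mean value of the active users, which is within $1/k$ of $\bar X(u_k)$. The same holds for CPs. So the welfare is $(\bar X(u_k)+\bar Y(w_k))\tau(u_kw_k)+o(1)$.

Pass to a subsequence on which the welfare tends to $W_\infty$. Then $u_kw_k$ is eventually bounded away from zero, so both prices are bounded above and $p_k+q_k\ge0$. Hence a further subsequence converges. The bound on $u$ follows from $u_k\le\Pr(X\ge p_k-1/k)$, and the bound on $w$ is analogous. Finally, (6) follows by taking limits in $U(p_k,q_k)\ge U(p_k,q')$ and using $n_k(q')\ge\Pr(Y\ge q')$. ∎

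We call $(p,q,u,w)$ a *limit outcome*. A bound on $W_\infty$ for all limit outcomes of best responses, on either side, is a bound on $\limsup_kR$.

## Appendix B: Proofs of Theoretical Results

**Proof of Proposition 3.2.** Let $\phi$ be the equilibrium congestion, which increases with the load. Differentiating $\ln x=\ln\lambda-\ln\rho(\Phi(\lambda,\mu))$ with respect to $\ln\lambda$ gives
$$\frac1\epsilon=1+\epsilon^\rho_\phi\cdot\frac{\lambda}{\Phi}\frac{\partial\Phi}{\partial\lambda}.$$
The last factor is $1$ under capacity sharing and $\mu\phi-1\ge0$ for the M/M/1 queue. In both cases, $1/\epsilon$ is nondecreasing in $\phi$. ∎

**Proof of Theorem 4.1.** *The guarantee.* By symmetry it suffices to treat $R_m$. We use the notation of Appendix A.1 and construct a function $\pi$ for Lemma A.2.

Let $t<t'$ be in $I$. Since $\tau$ is increasing and $\tau(z)/z$ is nonincreasing, comparing the objectives in (5) for each $y$ gives
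$$\frac{u(t')}{u(t)}\le\frac{V(t')}{V(t)}\le\frac{t'}{t}.$$
Hence $V$ is locally absolutely continuous and $V/u$ is nondecreasing.

Let $t$ be an interior point at which $V$ and $u$ are differentiable, and write $y=y(t)$ and $w=w(y)$. The function $t'\mapsto V(t')-(t'+y)\tau(u(t')w)$ is nonnegative and vanishes at $t$, so its derivative there is zero. Since $1/(t+y)=\ell/V$, this reads
$$\frac{V'}V=\frac\ell V+\epsilon(x_0uw)\frac{u'}u.$$
Put $g=V/\tau(u)$. Because $w\le1$, $u'\le0$ and $\epsilon$ is nonincreasing,
$$\frac{g'}g=\frac\ell V+\big(\epsilon(x_0uw)-\epsilon(x_0u)\big)\frac{u'}u\le\frac\ell V.\tag{7}$$

Now let $\pi(t)=\max_{t_0\le t'\le t}g(t')$. This function is nondecreasing and locally absolutely continuous, and it has three further properties.

1. We have $\pi(t)\ge g(t)\ge t$ by Lemma A.1.
2. We have $\pi\le V/u$, because $g\le V/u$ and $V/u$ is nondecreasing.
3. We have $\pi'/\pi\le\ell/V$ almost everywhere. Where $\pi>g$, the function $\pi$ is locally constant. At interior points where $\pi=g$ and both are differentiable, $\pi'=g'$ and (7) applies.

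By properties 2 and 3 and Lemma A.1,
$$u\pi+S\pi'\le V+\frac{\ell S}{u}\le K$$
almost everywhere. Lemma A.2 and (4) now give (2).

*Sharpness.* Use Appendix A.2 with $\tau(z)=z$, which is available for every technology. Fix a small $\delta>0$ and put $H=2+1/\delta$. Let $X=H$ with probability $\delta$, and $X=1$ otherwise. Let $Y=H$ with probability $\delta$, and $Y=0$ otherwise. Then $W_m(0,0)\ge\mathbb EX>2$.

Suppose that a limit outcome of best responses has $u,w>\delta$. Then $p\le1$ and $q\le0$, so $p\ge0$ and $q\ge-1$, and the limit profit is at most $uw$. Moving the CP price to $H$ earns $(p+H)\delta u>u$. Moving the user price to $H$ earns $(H+q)\delta w>w$. Whichever side is regulated, this contradicts Lemma A.3.

Hence $\min(u,w)\le\delta$. Since $u\bar X(u)\le\delta H+u$ and $w\bar Y(w)\le\delta H$,
$$W_\infty\le(u+w)\delta H+uw\le(1+\delta)(1+2\delta)+\delta.$$
The right-hand side tends to $1$ as $\delta\to0$. ∎

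**Proof of Corollary 4.2.** If $W_m\ge W_n$ at $(p_0,q_0)$, then $U+W_m\ge W/2$ there, and Theorem 4.1 gives $R_m\ge W/4$. The other case is symmetric. This proves the upper bound.

For the lower bound, we analyze an example with a parameter $D\ge1$, which Theorem 5.4 will also use. Let $0<\delta<1/(2D)$, $H=2D+1/\delta$, and
$$\tau(z)=\max\{z,\ \min(Dz,\delta)\}.\tag{8}$$
Let $X$ and $Y$ have the same distribution on $[0,H]$, given by
$$\Pr(X\ge v)=\frac1{1+v}\ \text{ for }0\le v\le D,\qquad\Pr(X\ge v)=\delta\ \text{ for }D<v\le H.$$
Then $\mathbb EX=\mathbb EY=1+\ln(1+D)+D\delta$. By symmetry, let the user side be regulated.

Suppose that a limit outcome has $u>2\delta$ and $w>\delta$. Then $|p|,|q|\le D$, $pu\le1-u$ and $qw\le1-w$. Therefore
$$(p+q)uw\le u(pw+1-w)\le u\max(p,1)\le\min(Du,1),$$
$$(p+q)\delta\le2D\delta\le\min(Du,1).$$
Since $\tau(uw)\le\max(uw,\delta)$, the limit profit is at most $\min(Du,1)$. But the CP price $H$ earns
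$$(p+H)\,\tau(u\delta)\ge(1+D\delta)\min(Du,1),$$
which contradicts (6).

Hence $\min(u,w)\le2\delta$. The welfare formula is symmetric, so suppose that $u\le2\delta$. Then
$$\bar X(u)\tau(uw)\le\bar X(u)\max(u,\delta)\le\delta H+\delta D=1+3D\delta,$$
$$\bar Y(w)\tau(uw)\le Du\cdot w\bar Y(w)\le2D\delta\,\mathbb EY.$$
So $\limsup_kR\le1+O(\delta)$ for fixed $D$. Letting $\delta\to0$ shows that the supremum of $W^\circ/R$ over these markets is at least $2+2\ln(1+D)$. For $D=1$, (8) is $\tau(z)=z$, which is available for every technology. ∎

**Proof of Theorem 4.3.** Use Appendix A.2 with $\tau(z)=z$. Fix $0<\delta<1$ and put $H=1/\delta-1$. Let $X$ take values in $[0,H]$, with $\Pr(X\ge v)=1/(1+v)$ on that interval. Let $Y=2/\delta$ with probability $\delta$, and $Y=0$ otherwise. Then $W^\circ\ge\mathbb EX=\ln(1/\delta)$.

Impose any of the listed rules in the $k$-th market, and let $(p_k,q_k)$ be optimal for the AP. Its profit is nonnegative, since the free price can exclude all traffic. Take a limit outcome along a subsequence on which the rules are all of one kind.

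Suppose that $u,w>\delta$. Then $q\le0$ and $0\le p<H$, and the limit profit is at most
$$w\,\frac{p+q}{1+p}<1.$$
If the rule is a cap on the user price, the prices $(\min(p_k,0),\,2/\delta)$ are allowed, and they earn at least $2$ in the limit. Under each of the other rules, the prices $(H,q_k)$ are allowed for large $k$. They earn at least $w(H+q)/(1+H)$ in the limit. This is strictly more than the limit profit, because $(v+q)/(1+v)$ is strictly increasing in $v\ge0$. Both cases contradict optimality.

Hence $\min(u,w)\le\delta$. If $u\le\delta$, then $W_\infty\le\delta H+2\delta\le3$. If $w\le\delta$, then $W_\infty\le\delta\ln(1/\delta)+2\le3$. The rules were arbitrary, so for large $k$ all of them yield welfare at most $4$. It remains to choose $\delta$ with $\ln(1/\delta)>4N$. ∎

**Proof of Theorem 5.2.** *Upper bound.* Use the notation of Appendix A.1. For $v\in(0,1]$, define
$$a(v)=\sup_{0<z\le1}\frac{\tau(vz)}{\tau(z)}.$$
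The ratio is at least $v$ and tends to $v$ as $z\to0$, so the supremum is attained. The function $a$ is nondecreasing and $a(v)/v$ is nonincreasing, so $a$ is continuous. Moreover,
$$a(1)=1,\qquad a(vv')\le a(v)a(v'),\qquad a(v)\le vx_0/\lambda_0.$$

For all $y\ge0$, Lemma A.1 gives $y\,\tau(w(y))\le V(t_0)\le K$. Hence $y(t)\ell(t)\le Ka(u(t))$. Since $(t+y(t))\ell(t)=V(t)\ge t\,\tau(u(t))$, we obtain
$$\ell\ge\tau(u)-\frac{Ka(u)}{t}\quad\text{on }I.\tag{9}$$

Let $F=tu+S$. It satisfies $F'=tu'\le0$ almost everywhere and tends to $0$ at $\bar t$. Lemma A.1 and $V\ge t\ell$ give $K\ge\ell F/u$. If $t\ge2Ka(u)/\tau(u)$, then (9) gives $\ell\ge\tau(u)/2\ge u/2$, and so $F\le2K$. Thus $t<2Ka(u)/\tau(u)$ on the initial interval, possibly empty, where $F>2K$. Integrating $-F'=-tu'$ over that interval gives
$$t_0+S(t_0)\le2K+2K\int_0^1\frac{a(v)}{\tau(v)}\,dv.\tag{10}$$

To bound the integral, choose $b\in(0,1)$ with $a(b)=1/2$, and then $z\in(0,1]$ with $\tau(bz)=\tau(z)/2$. We have $a\le2^{-j}$ on $[b^{j+1},b^j]$, and $\tau(b^jv)\ge b^j\tau(v)$. Therefore
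$$\int_0^1\frac{a(v)}{\tau(v)}\,dv\le\sum_{j\ge0}2^{-j}\int_b^1\frac{b^j\,dv}{\tau(b^jv)}\le2\int_b^1\frac{dv}{\tau(v)}.$$

Partition $[b,1]$ into the intervals
$$E_j=\{v\in[b,1]:2^j\le\tau(v)/v<2^{j+1}\},\qquad j\ge0.$$
If $E_j$ is nonempty, write its endpoints as $v_j/r_j$ and $v_j$, with $r_j\ge1$. Then $\int_{E_j}dv/\tau(v)\le2^{-j}\ln r_j$.

We claim that $r_j$ satisfies (3) with $x_2=v_jx_0$ and $x_1=zx_2$. The second inequality of (3) follows from the definition of $E_j$ and continuity. The first follows from
$$\tau(zv_j/r_j)\ge\tau(zb)=\tfrac12\tau(z)\ge\tfrac12\tau(zv_j).$$
So $r_j\le B(T)$, and the integral in (10) is at most $4\ln B(T)$. By (4),
$$(U+W_m)(p_0,q_0)\le\big(2+8\ln B(T)\big)R_m.$$
Adding the symmetric inequality proves the upper bound.

*Lower bound.* Let $r\ge2$ and $x_1\le x_2$ satisfy (3). Use Appendix A.2 with $T_k=T$ and $\hat x_k=x_2$. Put $b=1/r$ and $w_0=x_1/x_2$. Then
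$$\tau(v)\le2v\ \text{ on }[b,1],\qquad\tau(bw_0)\ge\tfrac12\tau(w_0).$$
Let $\zeta$ be uniform on $(0,1)$. Put $X=r$ if $\zeta\le b$, and $X=1/(5\zeta)$ otherwise. Let $Y=1/\tau(w_0)$ with probability $w_0$, and $Y=0$ otherwise. Then $W^\circ\ge\mathbb EX=1+\frac15\ln r$.

Suppose that a limit outcome of best responses has $u>b$ and $w>w_0$. Then $0\le p\le1/(5u)$ and $-r/5\le q\le0$. So the limit profit is at most
$$\frac{\tau(uw)}{5u}\le\frac25.$$
The CP price $1/\tau(w_0)$ earns at least $\tau(uw_0)/\tau(w_0)\ge1/2$. The user price $r$ earns
$$(r+q)\,\tau(bw)\ge\frac{4r}5\cdot\frac bu\,\tau(uw)=\frac{4\tau(uw)}{5u}.$$
Whichever side is regulated, this contradicts Lemma A.3.

Hence $u\le b$ or $w\le w_0$. Since $\tau(w_0)\le2\tau(bw_0)\le2\tau(b)\le4b$, both cases give $\tau(uw)\le4b$. Thus $\bar X(u)\tau(uw)\le4$. Also,
$$\bar Y(w)\tau(uw)\le\min\Big(1,\frac{w_0}w\Big)\frac{\tau(w)}{\tau(w_0)}\le1.$$
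So $W_\infty\le5$ and $L(T)\ge\frac1{25}\ln r$. Taking the supremum over $r$ completes the proof. ∎

**Proof of Corollary 5.3.** The last claim follows from Proposition 3.2 and Corollary 4.2. For the mixture, we may take $\mu=1$, because capacity only rescales load and throughput. The load $x(\phi)=\phi/\rho(\phi)$ then has throughput $\phi$. Put
$$h=\ln(1/\delta),\qquad r=\delta^{-1/2},\qquad x_1=x(h),\qquad x_2=x(2hr).$$

Since $\rho(\phi)\ge e^{-\phi}$ and $\rho(h)\le2\delta$, we have $x(h/2)\le hr/2\le x_1/r$. This gives the first inequality of (3).

Next, $T(x_2/r)\ge T(x_2)/r=2h$, so the gain at the load $x_2/r$ is at most $\rho(2h)\le\delta+\delta^2$. The gain at $x_2$ is at least $\delta e^{-2h\sqrt\delta}$. For small $\delta$, the ratio of these bounds is at most $2$, which gives the second inequality of (3). Hence $B(T)\ge\delta^{-1/2}$, and Theorem 5.2 applies. ∎

**Proof of Theorem 5.4.** *Upper bound.* Use Appendix A.1 and put $A=KD$. By Lemma A.1, $t_0\le K\le A$ and $u\le\min(1,K/t)$. Hence
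$$t_0+\int_{t_0}^Au(t)\,dt\le K+K\ln D.\tag{11}$$
The hypothesis says that $x_0/\lambda_0\le D$, so $a(v)\le Dv$. Then (9) gives $\ell\ge u(1-A/t)$, and Lemma A.1 gives
$$tu+(1-A/t)S\le K$$
on $I$. This inequality is trivial for $t\ge\bar t$. Consequently,
$$-\frac d{dt}\Big(\frac{Se^{-A/t}}t\Big)=\frac{e^{-A/t}}{t^2}\Big(tu+\Big(1-\frac At\Big)S\Big)\le\frac{Ke^{-A/t}}{t^2}.$$
Integrating from $A$ to $\infty$ gives $S(A)\le(e-1)K$. Together with (11) and (4), this proves the first claim. Adding its symmetric version gives the bound $2\ln D+2e$.

*Lower bound.* By the proof of Corollary 4.2, it suffices to realize (8) with technologies whose gain is at least $1/D$ at all loads up to $\hat x_k$. Use capacity sharing with $\mu=1$ and $\hat x_k=D$. Choose gain functions $\rho_k$ with $\rho_k(1)=1/D$ that converge pointwise to $1$ on $[0,\delta)$ and to $1/D$ on $(\delta,1]$. Then $T_k(D)=1$, so the gain is at least $1/D$ at all loads up to $D$.

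The value $\tau_k(z)$ is the root of $\phi=Dz\rho_k(\phi)$. It tends to $Dz$ if $Dz<\delta$, to $z$ if $z>\delta$, and to $\delta$ otherwise. This limit is (8). The convergence is uniform, because the functions are monotone and the limit is continuous. ∎

**Proof of Theorem 5.5.** At a positive load, choosing $\mu>0$ is equivalent to choosing the congestion level $\phi>0$, through $\mu=mn\rho(\phi)/\phi$. The profit becomes
$$U=m(p)\,n(q)\,\rho(\phi)\Big(p+q-c-\frac\kappa\phi\Big).$$
Let the benchmark have congestion $\phi_0$ and throughput $\lambda_0>0$, and put $t_0=p_0+q_0-c-\kappa/\phi_0$. We may assume $t_0>0$, by slightly raising $p_0$ at fixed $\phi_0$ and using continuity. Define $u$, $S$, $I$ and $K$ as in Appendix A.1, so that (4) holds. With $p=p_0+t-t_0$, let
$$\omega(q,\phi)=\frac{n(q)\rho(\phi)}{n(q_0)\rho(\phi_0)},\qquad\pi(t)=\sup_{q,\ \phi>0}\ \omega(q,\phi)\Big(p+q-c-\frac\kappa\phi\Big).$$
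The function $\pi$ is finite, convex and nondecreasing. The choice $(q_0,\phi_0)$ shows that $\pi(t)\ge t$.

The supremum is attained for $t\ge t_0$. Indeed, on the set where the objective is at least $t$, the price $q$ exceeds $c-p$, and it is bounded above because $qn(q)\to0$. On this set, $\phi$ is bounded away from $0$ by the term $\kappa/\phi$, and it is bounded above because $\rho(\infty)=0$.

For $t\in I$, the maximizers are exactly the AP's best responses to $p$. Wherever $\pi$ is differentiable, every maximizer has $\omega=\pi'(t)$. At such a point, every best response yields profit $\lambda_0u\pi$ and user welfare $\lambda_0S\pi'$. Hence $u\pi+S\pi'\le K$ almost everywhere, and Lemma A.2 gives the first inequality of (2). The second is symmetric, and their sum gives $W(p_0,q_0,\mu_0)\le4R$. ∎

## References

[1] X. Wang, R. T. B. Ma and Y. Xu. On optimal two-sided pricing of congested networks. arXiv:1704.03641, 2017.

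[2] J.-C. Rochet and J. Tirole. Platform competition in two-sided markets. *Journal of the European Economic Association* 1(4), 2003.

[3] J.-C. Rochet and J. Tirole. Two-sided markets: a progress report. *RAND Journal of Economics* 37(3), 2006.

[4] E. G. Weyl. A price theory of multi-sided platforms. *American Economic Review* 100(4), 2010.

[5] C. Genakos and T. Valletti. Regulating prices in two-sided markets: the waterbed experience in mobile telephony. *Telecommunications Policy* 36(5), 2012.

[6] W. Bolt and A. F. Tieman. Social welfare and cost recovery in two-sided markets. IMF Working Paper 05/194, 2005.

[7] R. S. Lee and T. Wu. Subsidizing creativity through network design: zero-pricing and net neutrality. *Journal of Economic Perspectives* 23(3), 2009.

[8] J. Musacchio, G. Schwartz and J. Walrand. A two-sided market analysis of provider investment incentives with an application to the net-neutrality issue. *Review of Network Economics* 8(1), 2009.

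[9] N. Economides and J. Tåg. Network neutrality on the Internet: a two-sided market analysis. *Information Economics and Policy* 24, 2012.

[10] Y. Nishimura. A novel argument on regulating prices in two-sided markets: finding win-win policy correctly. University of Osaka Discussion Paper 25-05, 2025.

[11] Y. Guo and E. Shmaya. Robust monopoly regulation. arXiv:1910.04260, 2019.

[12] A. Eden, G. Q. Ma and D. C. Parkes. Platform equilibrium: analyzing social welfare in online market places. arXiv:2309.08781, 2023.

[13] Y. Deng, J. Mao, B. Sivan and K. Wang. Approximately efficient bilateral trade. *STOC*, 2022.

[14] Y. Fei. Improved approximation to first-best gains-from-trade. arXiv:2205.00140, 2022.

[15] Z. Liu, Y. Qin, Z. Ren and Z. Wang. Second-best bilateral trade is 1/2 efficient. arXiv:2606.03849, 2026.

[16] J. D. Hartline and T. Roughgarden. Optimal platform design. arXiv:1412.8518, 2014.
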